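\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Short Proof of Asymptotic Optimality for the Decentralized Sequential Composite Test with One-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the decentralized test of two composite hypotheses due to Li, Li, Wang and Liu, in which sensors repeatedly run a generalized sequential probability ratio test (GSPRT) and a fusion center adds up their weighted one-bit decisions. We give a short proof of their formulas for the expected sample sizes and error exponents, and of the asymptotic optimality of the test. Only upper bounds are derived for the scheme itself. The error probabilities are bounded by a geometric series over the numbers of messages sent, and the sample size is bounded by counting the local tests that have been started. Wald's information inequality then forces both bounds to be tight. The required properties of the local GSPRT, previously imported from a separate paper, are also proved here, from a single tail inequality. The argument treats any number of sensors at once and does not need the two local thresholds to be of the same order.
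\end{abstract}

\section{Introduction}
A sequential test saves observations by stopping once the evidence is sufficient \cite{Wald47}. When the observations are spread over a sensor network, one would like to keep this saving while transmitting very little. Hussain \cite{Hussain94} suggested that every sensor run a sequential test over and over and forward only the outcomes. For simple hypotheses, Fellouris and Moustakides \cite{FM11} proved that this protocol, known as level-triggered sampling (LTS), is asymptotically optimal. It was developed further in \cite{YMW12,YMW13}.

For composite hypotheses, the likelihood ratio is commonly replaced by a ratio of maximized likelihoods. Li, Liu and Ying \cite{LLY14} determined the error exponents and expected sample sizes of the resulting GSPRT for separated parametric families, and later work such as \cite{PLT21} builds on their theorem. Some regularity is needed in results of this kind, because for general composite hypotheses the optimal sample size need not be governed by the smallest Kullback--Leibler (KL) divergence; see \cite{DS26} and the references there.

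Li, Li, Wang and Liu \cite{LLWL15} joined these two lines of work and showed that LTS with local GSPRTs loses nothing, to first order, against a centralized test. Their proof, the only one known to us, has three parts. First, the local tests are described by quoting \cite{LLY14}. Second, the expected sample size is computed from the asynchronous Wald identity of \cite{FM11}, which leaves remainder terms involving the wait for the next message after stopping. Third, the error probability is bounded by dividing the global threshold between two sensors along a grid, changing measure twice, and estimating binomial tails over ranges of a passage time. This last part assumes that the local thresholds are comparable.

In this work, each of the three parts is replaced by a short argument.
\begin{itemize}
\item One tail inequality, with a free exponent in $(0,1)$, describes the local test. Exponents near one give its error probability, and exponents near zero give its mean duration.
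\item The global sample size is bounded from above only, so the waiting times never have to be estimated.
\item The global error probability is bounded by summing Markov's inequality over all possible message counts of the sensors. The sum is a product of geometric series.
\end{itemize}
Wald's inequality turns each of the two global upper bounds into the missing lower bound for the other quantity. All the conclusions are then read off one chain of inequalities, namely \eqref{chain}.

The tools are classical, and the contribution lies in the route. Combining a net of the parameter space with Chernoff's bound \cite{Chernoff52} is standard in likelihood theory; see \cite{WS95,KV06} for related arguments. The counting argument is a one-sided form of the one used for simple hypotheses in \cite{FM11,YMW13}. Viewing the sensors as independent random walks indexed by their messages is taken from \cite{LLWL15}, and the lower bound is due to Wald \cite{Wald47}. The versions that we need are proved below.

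Section II formulates the problem, and Section III treats a single GSPRT. Section IV defines the decentralized test and states the main results. Section V illustrates the assumptions, and Section VI concludes. The complete proofs are in the Appendix.

\section{Problem Statement}
Fix the number of sensors $L\ge1$. Sensor $\ell$ observes $y^\ell_t$ at time $t=1,2,\ldots$. All observations are independent and have one common density with respect to a $\sigma$-finite measure $\mu$. The hypotheses are
\begin{align}
\mathcal H_0:\ y_t^\ell\sim h_\gamma,\quad \gamma\in\Gamma,
\qquad\qquad
\mathcal H_1:\ y_t^\ell\sim f_\theta,\quad \theta\in\Theta .
\end{align}
We write $\Prob_\gamma,\E_\gamma$ and $\Prob_\theta,\E_\theta$ for the corresponding probabilities and expectations. With $D$ denoting the KL divergence, put
\begin{align}
I(\theta)\triangleq\inf_{\gamma\in\Gamma}D(f_\theta\|h_\gamma),\qquad
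J(\gamma)\triangleq\inf_{\theta\in\Theta}D(h_\gamma\|f_\theta).
\end{align}

Let $\F_t$ be generated by the observations of all sensors up to time $t$, together with any independent randomization. A test $(\T,\delta)$ consists of an almost surely finite $(\F_t)$-stopping time $\T$ and an $\F_\T$-measurable decision $\delta\in\{0,1\}$. The centralized class $\mathcal T_c(\alpha,\beta)$ contains all tests with
\begin{align}
\sup_\gamma\Prob_\gamma(\delta=1)\le\alpha,\qquad \sup_\theta\Prob_\theta(\delta=0)\le\beta .
\end{align}
The decentralized class $\mathcal T_d(\alpha,\beta)\subseteq\mathcal T_c(\alpha,\beta)$ contains those that see the data only through the messages of the sensors.

\begin{definition}
A family of tests $(\T,\delta)\in\mathcal T(\alpha,\beta)$ is asymptotically optimal in the class $\mathcal T$ if, as $\alpha,\beta\to0$,
\[
\E_x\T\sim\inf_{(\T',\delta')\in\mathcal T(\alpha,\beta)}\E_x\T'\qquad\text{for every }x\in\Gamma\cup\Theta,
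\]
where $\sim$ means that the ratio tends to one.
\end{definition}

\section{Generalized Sequential Probability Ratio Test at One Sensor}
For one stream $y_1,y_2,\ldots$ and thresholds $a,b>0$, define
\begin{align}\label{gsprt}
\Lambda_n\triangleq\max_{\theta\in\Theta}\sum_{i=1}^n\log f_\theta(y_i)-\max_{\gamma\in\Gamma}\sum_{i=1}^n\log h_\gamma(y_i),
\qquad
\tau\triangleq\inf\{n\ge1:\Lambda_n\notin(-b,a)\}.
\end{align}
We record the outcome as $v=a$ if $\Lambda_\tau\ge a$, and as $v=-b$ if $\Lambda_\tau\le-b$. The local error probabilities are
\[
\widetilde\alpha\triangleq\sup_\gamma\Prob_\gamma(v=a),\qquad \widetilde\beta\triangleq\sup_\theta\Prob_\theta(v=-b).
\]
The following conditions are assumed in all our results.
\begin{itemize}
\item[$C1)$] $D(f_\theta\|h_\gamma)$ and $D(h_\gamma\|f_\theta)$ are positive and finite for all $\theta,\gamma$. In particular, all the laws are equivalent, and we take the densities to be positive.
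\item[$C2)$] $\Gamma$ and $\Theta$ are compact subsets of $\mathbb R^d$ for some $d\ge1$.
\item[$C3)$] There are $\rho\in(0,1]$ and measurable functions $G_0,G_1\ge0$ such that
\begin{align*}
|\log h_\gamma(y)-\log h_{\gamma'}(y)|&\le G_0(y)\,|\gamma-\gamma'| &&\text{if } |\gamma-\gamma'|\le\rho,\\
|\log f_\theta(y)-\log f_{\theta'}(y)|&\le G_1(y)\,|\theta-\theta'| &&\text{if } |\theta-\theta'|\le\rho,
\end{align*}
and both $\sup_\theta\E_\theta G_0(y_1)^p$ and $\sup_\gamma\E_\gamma G_1(y_1)^p$ are finite for every $p\ge1$.
\end{itemize}
This is what we retain of assumptions $A1$--$A4$ in \cite{LLWL15}. Condition $C1$ follows from $A1$ and $A2$ (separation and smoothness of the divergences), and $C2$ is $A3$. Assumption $A4$ says that
\[
G_0=\sup_\gamma|\nabla_\gamma\log h_\gamma|,\qquad G_1=\sup_\theta|\nabla_\theta\log f_\theta|
\]
have tails at most $e^{-|\log x|^\eta}$ for large $x$, with $\eta>1$, uniformly under the opposite hypothesis. This gives the moment bounds in $C3$, and the mean value theorem gives the increment bounds. The last step is valid for convex parameter sets, and for arbitrary compact sets when the suprema are taken over a neighborhood. We always understand $A4$ as controlling increments in this way. Section V-B shows that the results of \cite{LLWL15} require some such reading.

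\begin{proposition}\label{prop}
The stopping time $\tau$ has finite mean under every parameter, and $I(\theta),J(\gamma)>0$. As $a,b\to\infty$ at arbitrary rates,
\begin{align}
&\widetilde\alpha\le e^{-(1-o(1))a}, && \widetilde\beta\le e^{-(1-o(1))b},\label{localerr}\\
&\E_\theta\tau\le(1+o(1))\frac{a}{I(\theta)}, && \E_\gamma\tau\le(1+o(1))\frac{b}{J(\gamma)}\label{localtime}
\end{align}
for each $\theta\in\Theta$ and $\gamma\in\Gamma$.
\end{proposition}
The proof is given in Appendix A.

\section{Decentralized Sequential Composite Test}
\subsection{The Test Based on Level-Triggered Sampling}
In the scheme of \cite{LLWL15}, each sensor runs the test \eqref{gsprt}, transmits the outcome with one bit, and starts again on fresh observations. Let $\tau_n^\ell$ and $v_n^\ell\in\{a,-b\}$ be the duration and outcome of the $n$th run at sensor $\ell$. This run ends at time $t_n^\ell=\tau_1^\ell+\cdots+\tau_n^\ell$, with $t_0^\ell=0$. Given global thresholds $A,B>0$, the fusion center uses
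\begin{align}\label{fusion}
V_t\triangleq\sum_{\ell=1}^L\ \sum_{n\ge1:\,t_n^\ell\le t}v_n^\ell,
\qquad
\T_p\triangleq\inf\{t\ge1:V_t\notin(-B,A)\}.
\end{align}
It decides $\delta_p=1$ if $V_{\T_p}\ge A$, and $\delta_p=0$ if $V_{\T_p}\le-B$.

Each $t_{n-1}^\ell$ is an almost surely finite stopping time, and the observations after it are again i.i.d.\ and independent of the past. Hence $(\tau_n^\ell,v_n^\ell)$ is independent of $\F_{t_{n-1}^\ell}$. Since the sensors are independent, the pairs $(\tau_n^\ell,v_n^\ell)$ are i.i.d.\ copies of $(\tau,v)$.

\subsection{Performance Analysis}
We work in the regime
\begin{align}\label{regime}
a\to\infty,\qquad b\to\infty,\qquad A/a\to\infty,\qquad B/b\to\infty,
\end{align}
and write $\alpha_p\triangleq\sup_\gamma\Prob_\gamma(\delta_p=1)$ and $\beta_p\triangleq\sup_\theta\Prob_\theta(\delta_p=0)$. The next three statements are the main results of \cite{LLWL15}, numbered as they are there.

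\begin{theorem}\label{thm1}
Under \eqref{regime}, for every $\theta\in\Theta$ and $\gamma\in\Gamma$,
\begin{align}
\E_\theta\T_p\sim\frac{A}{L\,I(\theta)},\qquad \E_\gamma\T_p\sim\frac{B}{L\,J(\gamma)} .
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Under \eqref{regime},
\begin{align}
\log\alpha_p\sim-A,\qquad \log\beta_p\sim-B .
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Under \eqref{regime}, the test $(\T_p,\delta_p)$ is asymptotically optimal in $\mathcal T_d(\alpha_p,\beta_p)$, and also in $\mathcal T_c(\alpha_p,\beta_p)$.
\end{corollary}

They are proved together in Appendix C, from the nonasymptotic bounds of Appendix B. In \cite{LLWL15}, Theorem \ref{thm2} carries the further hypothesis that $a/b$ and $b/a$ stay bounded.

\begin{remark}
Conditions $C2$ and $C3$ enter only through Proposition \ref{prop}. The analysis in \cite{LLWL15} starts from the stronger relations $\log\widetilde\alpha\sim-a$, $\log\widetilde\beta\sim-b$, $\E_\theta\tau\sim a/I(\theta)$ and $\E_\gamma\tau\sim b/J(\gamma)$, quoted from \cite{LLY14}. Therefore Appendices B and C alone replace the proofs in \cite{LLWL15}, in every model to which those proofs apply. Appendix A removes the dependence on \cite{LLY14} as well.
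\end{remark}

\section{Examples}
This section is not used in the proofs.

\subsection{Gaussian Models}
Both applications in \cite{LLWL15} satisfy $C1$--$C3$. For testing $\mathcal N(0,\sigma^2)$ against $\mathcal N(\theta,\sigma^2)$ with $0<\theta_0\le\theta\le\theta_1$, take $G_0=0$ and $G_1(y)=(|y|+\theta_1)/\sigma^2$. For testing $\mathcal N(0,\gamma)$ against $\mathcal N(0,\theta)$ with $0<\gamma_0\le\gamma\le\gamma_1<\theta_0\le\theta\le\theta_1$, take $G_0(y)=G_1(y)=(\gamma_0+y^2)/(2\gamma_0^2)$.

\subsection{A Gradient Bound That Does Not Control Increments}
On $(0,1)$, let the alternative be the single density $f\equiv1$, and let $h_0(y)=1/(2\sqrt y)$. For each $j\ge1$, cut $(0,2^{-j}]$ into $M_j=\lceil4e^{2j^2}\rceil$ equal intervals. Form $M_j$ rearrangements of $h_0$ by exchanging the first interval with each interval in turn. List all these densities, in order of $j$, as $h_1,h_{1/2},h_{1/3},\ldots$, and put $\Gamma=\{0\}\cup\{1/k:k\ge1\}$.

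Both divergences are positive finite constants on this compact set. For each $y$ we have $h_{1/k}(y)=h_0(y)$ for large $k$, so $\gamma\mapsto h_\gamma(y)$ can be interpolated smoothly with zero derivative on $\Gamma$. However, $\max_\gamma h_\gamma(y)\ge e^{j^2}$ for $y\le2^{-j}$. Take $a=b=j^2$ and $A=B=j^3$. If the first $j$ observations of every sensor lie in $(0,2^{-j}]$, then $\delta_p=0$. Hence $\beta_p\ge2^{-Lj^2}=e^{-o(B)}$. A gradient bound at the points of an arbitrary compact set is therefore not enough for Theorem \ref{thm2}.

\section{Conclusions}
The asymptotic optimality of the level-triggered GSPRT follows from one tail inequality at the sensors, two elementary upper bounds at the fusion center, and Wald's inequality. The bounds at the fusion center use nothing about the form of the local test. The same conclusions therefore hold for any local test that satisfies Proposition \ref{prop}.

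\section*{Appendix}
Exchanging the two hypotheses changes the signs of $\Lambda_n$, $v$ and $V_t$, and exchanges $(a,A)$ with $(b,B)$. We thus write each argument under $\Prob_\theta$ and obtain its counterpart under $\Prob_\gamma$ by symmetry.

\subsection*{A. Proof of Proposition \ref{prop}}
For $0<s<1$, let
\[
D_s(\theta,\gamma)\triangleq-\frac1s\log\int h_\gamma^{s}f_\theta^{1-s}\,d\mu,
\qquad I_s(\theta)\triangleq\min_{\gamma\in\Gamma}D_s(\theta,\gamma).
\]
The integrand is at most $sh_\gamma+(1-s)f_\theta$, strictly so where $h_\gamma\ne f_\theta$. Both functions are pointwise continuous in $(\theta,\gamma)$, and the larger one has integral one. Thus $D_s$ is positive and, by the generalized dominated convergence theorem, continuous. Compactness gives
\begin{align}\label{positive}
m_s\triangleq\min_{\theta\in\Theta}I_s(\theta)>0 .
\end{align}
Moreover, $D_s$ is the R\'enyi divergence of order $1-s$, which increases to $D(f_\theta\|h_\gamma)$ as $s\downarrow0$ \cite[Theorems 3 and 5]{vEH14}. In particular, $I(\theta)\ge m_s>0$. If $c<I(\theta)$, the open sets $\{\gamma:D_s(\theta,\gamma)>c\}$ increase to the compact set $\Gamma$, so one of them equals $\Gamma$. Hence
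\begin{align}\label{limit}
c<I(\theta)\quad\Longrightarrow\quad c<I_s(\theta)\ \text{ for some } s\in(0,1).
\end{align}

\begin{lemma}\label{tail}
For $0<r<s<1$ there is a constant $K$ such that, for all $\theta\in\Theta$, $n\ge1$ and $x\in\mathbb R$,
\[
\Prob_\theta(\Lambda_n\le x)\le K\,n^d\,e^{r(x-nI_s(\theta))}.
\]
\end{lemma}
\begin{proof}
Below, $K$ may change from one occurrence to the next, but it does not depend on $\theta,n,x$. Put $z=e^{s(x-nI_s(\theta))}$. We may assume $z\le1$, since otherwise the claim holds with $K=1$. Set
\[
\varepsilon=(1-r/s)/d,\qquad M=nz^{-\varepsilon}/\rho\ \ge\ 1/\rho .
\]
Choose a net of at most $KM^d$ points of $\Gamma$ that comes within $1/M$ of every point of $\Gamma$.

Let $R(\gamma)=\prod_{i\le n}h_\gamma(y_i)/f_\theta(y_i)$. If $\Lambda_n\le x$, then $\max_\gamma R(\gamma)\ge e^{-x}$. By $C3$, either $\sum_{i\le n}G_0(y_i)>M$, or $R(\gamma)\ge e^{-x-1}$ at some point of the net. The inequalities of Markov and Minkowski give
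\begin{align*}
\Prob_\theta\Big(\sum_{i\le n}G_0(y_i)>M\Big)&\le(n/M)^{1/\varepsilon}\,\E_\theta G_0(y_1)^{1/\varepsilon}\le Kz,\\
\Prob_\theta\big(R(\gamma)\ge e^{-x-1}\big)&\le e^{s(x+1)}\,\E_\theta R(\gamma)^s=e^{s(x+1-nD_s(\theta,\gamma))}\le ez .
\end{align*}
Therefore $\Prob_\theta(\Lambda_n\le x)\le KM^dz\le Kn^dz^{1-d\varepsilon}=Kn^dz^{r/s}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $\theta$ and $0<c<I(\theta)$. Take $s$ from \eqref{limit}, and let $r=s/2$. For $n\ge a/c$, the event $\tau>n$ implies $\Lambda_n\le cn$. By Lemma \ref{tail},
\[
\E_\theta\tau=\sum_{n\ge0}\Prob_\theta(\tau>n)\le\frac ac+1+K\sum_{n\ge1}n^de^{-rn(I_s(\theta)-c)} .
\]
The last term is finite and independent of $a,b$. As $c$ may be arbitrarily close to $I(\theta)$, this gives \eqref{localtime}.

Next take any $0<r<s<1$. By Lemma \ref{tail} and \eqref{positive},
\[
\widetilde\beta\le\sup_\theta\sum_{n\ge1}\Prob_\theta(\Lambda_n\le-b)\le Ke^{-rb}\sum_{n\ge1}n^de^{-rnm_s}=O(e^{-rb}).
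\]
As $r$ may be arbitrarily close to one, this gives \eqref{localerr}.
\end{proof}

\subsection*{B. Three Nonasymptotic Bounds}
\begin{lemma}\label{error}
If $r>0$ and $\varphi\triangleq\E_\theta e^{-rv}<1$, then $\Prob_\theta(\delta_p=0)\le e^{-rB}(1-\varphi)^{-L}$.
\end{lemma}
\begin{proof}
If $\delta_p=0$, then $\sum_{\ell}\sum_{n\le n_\ell}v_n^\ell\le-B$ for some integers $n_1,\ldots,n_L\ge0$. For fixed $n_1,\ldots,n_L$ the summands are i.i.d., so by Markov's inequality this event has probability at most $e^{-rB}\varphi^{n_1+\cdots+n_L}$. Sum over $n_1,\ldots,n_L$.
\end{proof}

\begin{lemma}\label{time}
If $\E_\theta v>0$, then $L\,\E_\theta\T_p\le(A+La)\,\E_\theta\tau/\E_\theta v$.
\end{lemma}
\begin{proof}
Fix an integer $m\ge1$ and let $\T=\min(\T_p,m)$. Let $\nu_\ell=\#\{n\ge1:t_{n-1}^\ell<\T\}$ be the number of runs that sensor $\ell$ has started, so that $1\le\nu_\ell\le m$. Run $\nu_\ell$ ends at time $\T$ or later, and its outcome is at most $a$. The earlier runs are exactly those counted in $V_{\T-1}$, and $V_{\T-1}<A$. Thus
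\begin{align}\label{pathwise}
L\T\le\sum_{\ell=1}^L\sum_{n=1}^{\nu_\ell}\tau_n^\ell,
\qquad
\sum_{\ell=1}^L\sum_{n=1}^{\nu_\ell}v_n^\ell\le A+La .
\end{align}
The event $\{n\le\nu_\ell\}=\{t_{n-1}^\ell<\T\}$ belongs to $\F_{t_{n-1}^\ell}$, so it is independent of $(\tau_n^\ell,v_n^\ell)$. Put $N=\sum_\ell\E_\theta\nu_\ell$. Taking expectations term by term in \eqref{pathwise} gives
\[
L\,\E_\theta\T\le N\,\E_\theta\tau,\qquad N\,\E_\theta v\le A+La .
\]
Eliminate $N$ and let $m\to\infty$.
\end{proof}

The third bound is a weak form of Wald's inequality \cite{Wald47}.
\begin{lemma}\label{wald}
If $\alpha,\beta\in(0,1)$ and $(\T,\delta)\in\mathcal T_c(\alpha,\beta)$, then
\[
L\,I(\theta)\,\E_\theta\T\ge(1-\beta)\log(1/\alpha)-\log2 .
\]
\end{lemma}
\begin{proof}
We may assume $\E_\theta\T<\infty$. Fix $\gamma$ and let $Z=\sum_{t\le\T}\sum_\ell\log\big(f_\theta(y_t^\ell)/h_\gamma(y_t^\ell)\big)$. The ordinary Wald identity gives $\E_\theta Z=L\,D(f_\theta\|h_\gamma)\,\E_\theta\T$. Since $e^{-Z}$ is the density of $\Prob_\gamma$ with respect to $\Prob_\theta$ on $\F_\T$,
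\[
\E_\theta\big[e^{-Z}\alpha^{-\delta}\big]=\E_\gamma\big[\alpha^{-\delta}\big]\le2 .
\]
Jensen's inequality now gives $\E_\theta Z\ge\Prob_\theta(\delta=1)\log(1/\alpha)-\log2$. Use $\Prob_\theta(\delta=1)\ge1-\beta$ and take the infimum over $\gamma$.
\end{proof}

\subsection*{C. Proof of Theorems \ref{thm1} and \ref{thm2} and Corollary \ref{cor}}
\begin{proof}
For fixed $r\in(0,1)$, \eqref{localerr} gives $\sup_\theta\E_\theta e^{-rv}\le e^{-ra}+e^{rb}\widetilde\beta\to0$. By Lemma \ref{error}, $\beta_p\le(1+o(1))e^{-rB}$. Since $r$ is arbitrary, and by symmetry,
\begin{align}\label{globalerr}
\beta_p\le e^{-(1-o(1))B},\qquad \alpha_p\le e^{-(1-o(1))A}.
\end{align}
Also by \eqref{localerr}, $\inf_\theta\E_\theta v\ge a-(a+b)\widetilde\beta=(1-o(1))a$. Lemma \ref{time}, \eqref{localtime} and $a=o(A)$ then give, for each $\theta$,
\begin{align}\label{globaltime}
L\,I(\theta)\,\E_\theta\T_p\le(1+o(1))A .
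\end{align}

Far enough into the regime \eqref{regime}, Lemma \ref{time} and its symmetric counterpart show that $\T_p$ is almost surely finite under every parameter. Moreover $\alpha_p,\beta_p<1$, and hence $\alpha_p,\beta_p>0$ because the densities are positive. So Lemma \ref{wald} applies to $\mathcal T_c(\alpha_p,\beta_p)$, and together with \eqref{globalerr} and \eqref{globaltime} it yields
\begin{equation}\label{chain}
\begin{aligned}
(1-o(1))A&\le(1-\beta_p)\log\frac1{\alpha_p}-\log2
\le L\,I(\theta)\inf_{\mathcal T_c(\alpha_p,\beta_p)}\E_\theta\T\\
&\le L\,I(\theta)\inf_{\mathcal T_d(\alpha_p,\beta_p)}\E_\theta\T
\le L\,I(\theta)\,\E_\theta\T_p\le(1+o(1))A .
\end{aligned}
\end{equation}
Every term of \eqref{chain} is therefore asymptotic to $A$. The term containing $\E_\theta\T_p$ gives Theorem \ref{thm1}. The term containing $\alpha_p$ gives Theorem \ref{thm2}, because $\beta_p\to0$. The two infima give Corollary \ref{cor}. The assertions about $\E_\gamma$ and $\beta_p$ follow by symmetry.
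\end{proof}

\end{document}
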